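# The worst-case sample complexity of PCFGs and HMMs near non-tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar that is nearly non-tight can generate very long sentences. We ask how this affects the number of sentences needed to estimate its distribution to total variation error $\varepsilon$. The rules are known, none is empty or a unit rule, and the expected sentence length is at most $L$. With parse trees, $L$ is irrelevant. With strings alone, for large $L$ and small $\varepsilon$, grammars with $d$ rules need on the order of $d\log L/\varepsilon^2$ sentences in the worst case. Our main result is that finite-state models depend exponentially less on $L$. For every fixed right-linear grammar, $O(\log\log(L/\varepsilon)/\varepsilon^2)$ sentences suffice, with no mixing, rank or identifiability assumption. A grammar with three nonterminals shows that the double logarithm is necessary. Our estimator is not computationally efficient, and its constant depends on the grammar. We end with a right-linear grammar on which every Dirichlet posterior needs $\Omega(\log L)$ sentences.

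## 1 Introduction

A probabilistic context-free grammar (PCFG) with a fixed set of rules has finitely many parameters. One might expect their number to determine how much data is needed to estimate it. But the parameter space can contain *non-tight* grammars, whose derivations fail to terminate with positive probability. Near these grammars sentences can become arbitrarily long, and tiny changes in the parameters can change the distribution completely.

Work on tightness has mostly asked whether an estimator might return a non-tight grammar. Chi and Geman (1998) showed that maximum likelihood never does, and Bottou and Viegas (2026) bound the mass lost by smoothed estimates. Cohen and Johnson (2013) asked more broadly how tightness affects inference. They compared three Bayesian treatments of non-tight grammars (only-tight, renormalization and sink-element). They also showed that linear grammars, including hidden Markov models (HMMs), are tight almost everywhere, so that the three treatments agree on them.

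We study an effect that no choice of treatment removes: the cost of estimating a tight grammar that lies close to a non-tight one. Let $L$ bound the expected sentence length. At a fixed small accuracy, the worst-case number of sentences grows with $L$ in three different ways:

1. for *parse trees*, or strings of an unambiguous grammar, it is bounded;

2. for strings of a *right-linear* grammar, it grows as $\log\log L$; and

3. for strings of a *context-free* grammar, it grows as $\log L$, already for a linear grammar with one nonterminal.

Both lower bounds hold for grammars that are tight almost everywhere. So a set of non-tight parameters of measure zero can be enough to rule out any uniform sample size.

Abe and Warmuth (1992) gave sample bounds for probabilistic automata that are polynomial in the string length. Cohen and Smith (2012) gave bounds for probabilistic grammars under assumptions that include exponentially decaying sentence lengths. Both use log-loss. For *deterministic* automata, Clark and Thollard (2004) assume a bound on expected length, and Palmer and Goldberg (2007) remove it by passing to total variation. For ambiguous models, standard counting arguments give a factor of $\log L$, as we recall in section 3. To our knowledge it was not known whether this factor is needed. Theorem 1 shows that it is needed for PCFGs, and that some growth is needed for HMMs. Theorem 2, our main result, reduces it to $\log\log L$ for all HMMs with a given number of states and a given alphabet.

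We then return to Bayesian estimation. The uniform prior nearly attains the context-free rate, but Dirichlet posteriors can miss the finite-state rate exponentially.

## 2 PCFGs, tightness and sentence length

Let $G=(T,N,S,R)$ be a context-free grammar with $d=|R|$ rules. We assume throughout that each right-hand side is either one terminal or at least two symbols. A derivation of $w$ then uses fewer than $2|w|$ rules. The grammar is *linear* if each right-hand side has at most one nonterminal, and *right-linear* if that nonterminal always comes last.

A vector $\Theta$ of rule probabilities gives a tree $t$ the weight $\mu_\Theta(t)=\prod_r\theta_r^{f_r(t)}$, where $f_r(t)$ counts the uses of rule $r$. The PCFG is *tight* if these weights sum to one. We write $P_\Theta$ for the resulting distribution over strings.

Let $M_{AB}$ be the expected number of occurrences of $B$ in one expansion of $A$, and let $\lambda$ be the spectral radius of $M$. A PCFG with $\lambda<1$ is tight (Wetherell, 1980). Cramer's rule for $(I-M)^{-1}$ bounds its expected sentence length by $O((1-\lambda)^{-|N|})$, with a constant depending on $G$. In our lower bounds, $1/(1-\lambda)$ is within one of the expected length. For a fixed grammar, our rates can therefore also be read with $L$ as a bound on $1/(1-\lambda)$.

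**Definition 1** *The* minimax risk *of $G$ is*
$$\mathcal R(G,L,n)=\inf_{\hat P}\ \sup_{\Theta}\ \mathbb E\,\mathrm{TV}(\hat P,P_\Theta).$$
*Here $\Theta$ ranges over tight PCFGs with expected sentence length at most $L$, and $\hat P$ over estimators that see $n$ independent strings from $P_\Theta$.*

We use two known results.

**Minimum distance estimation** (Yatracos, 1985; Devroye and Lugosi, 2001). Let $\mathcal P$ be a family of distributions on a countable set. Its *comparison sets* are the sets $\{w:p(w)>p'(w)\}$ for $p,p'\in\mathcal P$. Given $n$ samples from any distribution $P$, there is an estimator $\hat P\in\mathcal P$ with
$$\mathrm{TV}(\hat P,P)\le3\inf_{p\in\mathcal P}\mathrm{TV}(p,P)+2\Delta+1/n.\tag{1}$$
Here $\Delta$ is the supremum, over comparison sets, of the absolute difference between empirical and true probability. For any class of sets of VC dimension $V$, this supremum has expectation $O(\sqrt{V/n})$.

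**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $m\ge p$, then $m$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDm/p)^p$ sign vectors in $\{-,0,+\}^m$.

## 3 Upper bounds for arbitrary grammars

The following bounds are routine applications of these results. Constants in this section and the next are absolute.

**Proposition 1** *For $L\ge2$ we have $\mathcal R(G,L,n)=O(\sqrt{d\log L/n})$. If parse trees are observed, or $G$ is unambiguous, expected error $O(\sqrt{d/n})$ is attainable over all tight PCFGs on $G$.*

**Proof:** Apply Eq. 1 to all tight PCFGs on $G$. Let shell $0$ contain the strings of length at most $2L$, and shell $j\ge1$ those with length in $(2^jL,2^{j+1}L]$. Shell $j$ has probability $p_j\le2^{-j}$.

Each $P_\Theta(w)$ is a polynomial of degree less than $2|w|$. By the sign pattern bound, the comparison sets have VC dimension $V_j=O(d(j+\log L))$ on shell $j$. Conditioning on the number of samples in that shell shows that it contributes $O(\sqrt{p_jV_j/n})$ to $\mathbb E\Delta$. Summing over $j$ proves the first claim.

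For trees, the condition $\mu_\Theta(t)>\mu_{\Theta'}(t)$ is a fixed Boolean combination of three linear inequalities in the counts $f_r(t)$. Two of them test whether the weights are nonzero, and the third compares their logarithms. The VC dimension is therefore $O(d)$. ■

## 4 Lower bounds in the unsupervised setting

Let $G^k$ consist of $k$ disjoint copies of $G$ under a new start symbol, with rules $S\to c_iS_i$ for new terminals $c_1,\dots,c_k$.

**Lemma 1** *Let $Q_0,\dots,Q_m$ be distributions, with $m\ge2^{16}$. Suppose that $\chi^2(Q_j\|Q_0)=O(1)$, and that $\mathrm{TV}(Q_i,Q_j)=\Omega(1)$ for distinct $i,j\ge1$. Suppose also that every mixture $(1-\eta)Q_0+\eta Q_j$ comes from a tight PCFG on $G$ with expected length $L$. Then*
$$\mathcal R(G^k,L+1,n)=\Omega\Big(\min\big\{1,\sqrt{k\log m/n}\big\}\Big).$$
*The bound for $k=1$ also holds for $\mathcal R(G,L,n)$.*

**Proof:** A Hamming ball of radius $k/2$ in $\{1,\dots,m\}^k$ has at most $2^km^{k/2}$ elements. We can therefore choose a set $V$ of at least $m^{k/4}$ words at pairwise distance at least $k/2$.

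For $v\in V$, choose the copy $i$ uniformly and use $(1-\eta)Q_0+\eta Q_{v_i}$ in it. The resulting distributions are $\Omega(\eta)$ apart. Each has KL divergence $O(\eta^2)$ from the distribution with $\eta=0$.

By Fano's inequality, any guess at a uniformly chosen $v$ fails with probability at least $1-(O(n\eta^2)+\log2)/\log|V|$. This is at least $1/2$ when $\eta$ is a small multiple of $\min\{1,\sqrt{k\log m/n}\}$. So the risk is $\Omega(\eta)$. For $k=1$ the new start symbol is unnecessary. ■

The two constructions below embed in a grammar two familiar testing problems. One is a weak signal at an unknown position (cf. Arias-Castro et al., 2005), and the other is a change point at an unknown scale (cf. Gao et al., 2020).

**Theorem 1** *There is an absolute constant $L_0$ such that, for each $d\ge16$, there are a linear grammar $G$ and a right-linear grammar $G'$ with at most $d$ rules each satisfying, for all $L\ge L_0$ and all $n$,*
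$$\mathcal R(G,L,n)=\Omega\Big(\min\big\{1,\sqrt{d\log L/n}\big\}\Big),$$
$$\mathcal R(G',L,n)=\Omega\Big(\min\big\{1,\sqrt{d\log\log L/n}\big\}\Big).$$
*For $d=16$, the grammars can be taken to have one and three nonterminals, respectively.*

**Proof:** By Lemma 1 it suffices to give two fixed grammars, with $m=\Omega(\sqrt L)$ and $m=\Omega(\log L)$.

*The linear grammar* is
$$S\to aS\mid bS\mid Sa\mid Sb\mid a\mid b.$$
At each step, stop with probability $1/L$. Otherwise emit a letter on the left with probability $x$, and on the right with probability $1-x$. That letter is $b$ with probability $\zeta=L^{-1/2}$. The letter emitted on stopping, the *center*, is $b$ with probability $\xi$.

The length $\ell$ is geometric with mean $L$. If $\xi=\zeta$, the letters are independent and identically distributed whatever $x$ is. Call this distribution $Q_0$, and let $Q_x$ be the distribution for $\xi=1$. Intermediate values of $\xi$ give the mixtures. Let $x$ range over a grid in $[1/4,3/4]$ with spacing $4/\sqrt L$.

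Given $\ell$, the center is at position $1+\mathrm{Bin}(\ell-1,x)$. Its point probabilities $p_i$ are $O(\ell^{-1/2})$. Since $Q_x(w)/Q_0(w)=\zeta^{-1}\sum_ip_i\mathbf 1[w_i=b]$,
$$\chi^2(Q_x\|Q_0)\le\zeta^{-1}\,\mathbb E\sum_ip_i^2=O\big(\sqrt L\;\mathbb E\,\ell^{-1/2}\big)=O(1).$$

Let $W_x$ be the set of positions within $\sqrt\ell$ of $1+x(\ell-1)$. Under $Q_x$ it contains the center with probability at least $3/4$, by Chebyshev's inequality. With probability $\Omega(1)$ we have $L\le\ell-1\le2L$. In that case the sets $W_x$ are disjoint and $(1-\zeta)^{|W_x|}=\Omega(1)$.

Under $Q_y$, given $\ell$, the probability that $W_x$ contains no $b$ is $(1-\zeta)^{|W_x|}$ times the probability that the center is outside $W_x$. The second factor is at most $1/4$ if $y=x$, and at least $3/4$ otherwise. Hence $\mathrm{TV}(Q_x,Q_y)=\Omega(1)$ for $y\ne x$.

*The right-linear grammar* has nonterminals $S,A,B$ and letters $\pm1$. Every expansion emits one letter and stops with probability $1/L$. Nonterminal $B$ emits unbiased letters and continues to $B$. Nonterminal $A$ emits letters with mean $(4u)^{-1/2}$. When it continues, it moves to $B$ with probability $1/u$ and otherwise stays at $A$.

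Let $Q_0$ and $Q_u$ be the distributions generated from $B$ and from $A$. The rules of $S$ mix those of $A$ and $B$, giving 16 rules in all. Let $u$ range over the powers of $2^{10}$ up to $L$.

Under $Q_u$ the first $\min(U,\ell)$ letters are biased, where $U$ is geometric with mean $u$ and independent of $\ell$. By convexity,
$$1+\chi^2(Q_u\|Q_0)\le\mathbb E\,(1+1/(4u))^U\le2.$$

For $u<u'$, let $Z=u^{-1/2}\sum_{i\le u}w_i$ if $\ell\ge u$, and $Z=0$ otherwise. Its mean is at least $1/(2e^2)$ under $Q_u$ and at most $1/64$ under $Q_{u'}$. Its second moment is at most 2 under both. By the Cauchy–Schwarz inequality, the squared difference of the means is at most $8\,\mathrm{TV}(Q_u,Q_{u'})$. ■

## 5 The special case of right-linear PCFGs

The $\log L$ in Proposition 1 is the logarithm of the degree of the likelihood. For HMMs we will replace the log-likelihood by a piecewise polynomial whose degree and number of pieces are polylogarithmic in $L$.

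If the hidden chain forgets its past quickly, the log-likelihood is nearly a sum of local terms, and such an approximation is to be expected (cf. Barvinok, 2016). In general, several explanations of a string can compete for a long time. We call them *lanes*, and remove them by induction on their number. Lanes resemble Blackwell's (1945) decomposition of non-homogeneous Markov chains, and the induction resembles Simon's (1990) factorization forests.

Fix a number of states $K\ge2$ and a finite alphabet $\Sigma$. Constants in this section depend only on these. Let $H$ be a sufficiently large integer. Write *polylog* for $(\log H)^{O(1)}$, and set $\delta=H^{-2K-3}$.

An HMM $\theta$ consists of nonnegative $K\times K$ matrices $A_z$, for $z\in\Sigma$, whose sum is stochastic. It is *smooth* if all entries are at least $1/H$. Fix a length $\ell\le H$ and an initial distribution $\nu$ with entries at least $1/H$. For $w\in\Sigma^\ell$ and $a<b$, put
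$$A[a,b]=A_{w_{a+1}}\cdots A_{w_b},\qquad P_\theta(w)=\nu A[0,\ell]\mathbf 1.$$

**Proposition 2** *Each smooth HMM $\theta$ can be assigned a function $0\le\tilde P_\theta\le P_\theta$ of total mass at least $1-2/H$, so that the sets $\{w:\tilde P_\theta(w)>\tilde P_{\theta'}(w)\}$ have VC dimension $O(\log\log H)$.*

We prove this at the end of the section. Until section 5.5, all HMMs are smooth.

### 5.1 Bridges

Fix $\theta$ and $w$. The first and last factors of $A[a,b]$ have entries in $[1/H,1]$, so its entries are within a factor $H^2$ of one another. This remains true if some, but not all, states are forbidden at intermediate times. For the same reason, each pair of states at times $a<b$ has posterior probability at least $K^{-2}H^{-4}$ given $w$.

A *bridge* is a random path of states between given endpoints, with probability proportional to the product of its matrix entries. It is a Markov chain. Given its positions at two times, the part between them is again a bridge. The same holds for the posterior path.

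Two paths *meet* if they occupy the same state at the same time, endpoints included. They can then exchange tails without changing the product of their weights, as in Karlin and McGregor (1959).

Let $c>0$ be a small constant depending on $K$. The constant lower bounds on probabilities in Lemmas 4 and 7 will not depend on $c$. We choose $c$ small relative to these finitely many bounds.

**Definition 2** *For $r$-tuples of states $x,y$, with repetitions allowed, let*
$$\rho(A;x,y)=\sum_{\pi\ne\mathrm{id}}\ \prod_{k=1}^r\frac{A(x_k,y_{\pi(k)})}{A(x_k,y_k)},$$
*where $\pi$ ranges over permutations.*

- *An interval $[a,b]$ is* $r$-sharp *if $\rho(A[a,b];x,y)\le c$ for some $x,y$. Independent bridges from $x_k$ to $y_k$ are then its* witnesses.
- *It is* $r$-mixed *if it is not $r$-sharp.*
- *It is* $r$-narrow *if, for any $r+1$ independent bridges across it, the probability that some two meet is at least $1-c$.*

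Every interval is $1$-sharp and $K$-narrow.

**Lemma 2** *Let $\beta_1,\dots,\beta_r$ witness that $[a,b]$ is $r$-sharp, where $r\le K$, and let $[a',b']\subseteq[a,b]$.*

*(a) $\mathbb E\,\rho(A[a',b'];\beta(a'),\beta(b'))\le c$. In particular, subintervals of sharp intervals are sharp.*

*(b) Any two witnesses meet with probability at most $c$.*

*(c) If $[a',b']$ contains an $r$-narrow interval, then for all states $u,v$,*
$$\mathrm P(\beta_k(a')=u,\ \beta_k(b')=v)\ge\mathrm P(\beta_k(a')=u)\,\mathrm P(\beta_k(b')=v)-K^2c.$$

**Proof:** (a) For each $\pi$, sum over the positions at $a'$ and $b'$. The denominators in $\rho$ cancel against the bridge weights, and the expectation equals $\rho(A[a,b];x,y)$.

(b) Exchanging tails at the first meeting maps meeting pairs injectively to pairs with transposed endpoints. Their relative weight is one term of $\rho$.

(c) Add an independent copy $\beta_k'$ of $\beta_k$. By narrowness and (b), the two copies meet in $[a',b']$ except with probability $K^2c$. Exchanging tails at their first meeting there preserves their joint law. It turns $\beta_k(a')=u,\ \beta_k'(b')=v$ into the event on the left. ■

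**Lemma 3** *There is a constant $C_1$ such that, for $2\le r\le K$, a union of $C_1$ consecutive $r$-mixed intervals is $(r-1)$-narrow.*

**Proof:** First take $r!$ such intervals and $r$ independent bridges across their union. Consider the most probable configuration of their positions at the cut points. It has probability at least $K^{-r\cdot r!}$.

In each interval, some non-identity permutation of the endpoints has at least $c/r!$ times the weight of the identity. Two of the $r!+1$ partial products of these permutations agree. So some consecutive run of them composes to the identity.

Reroute the paths along this run. Their endpoints are unchanged, at least one path is rerouted, and the product of the weights is at least $(c/r!)^{r!}$ times what it was. Hence some rerouted path has at least $(c/r!)^{r!}$ times its own original weight. Change only that path. It now meets another path at a cut point.

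The bridges therefore meet with probability bounded below by a constant. To raise it to $1-c$, take enough groups of $r!$ intervals and condition on the positions between groups. ■

### 5.2 Lanes

Suppose that an interval $I$ is $r$-sharp for an HMM $\theta'$, and is divided into *blocks* that are $r$-narrow for $\theta'$. The endpoints of the blocks are *boundaries*. A *segment* is a union of consecutive blocks, and a *stretch* is a segment of $r+1$ blocks.

Let $\beta_1,\dots,\beta_r$ be witnesses for $I$. At each boundary $t$, let $J_t(k)$ be a most probable state of $\beta_k$, so that its probability is at least $1/K$. The points $(t,J_t(k))$ form *lane $k$*. The lanes are disjoint by Lemma 2(b).

An HMM $\theta$ is *close* to $\theta'$ if each of its block matrices is entrywise within a factor 2 of a scalar multiple of the corresponding matrix of $\theta'$. We always use the lanes of $\theta'$.

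**Lemma 4** *There is $\kappa=\kappa(K)>0$ such that the following hold under every $\theta$ close to $\theta'$.*

*(a) A bridge between two points of one lane, $j$ blocks apart, stays in that lane at all boundaries with probability at least $\kappa^j$.*

*(b) If $a$ and $b$ are $j$ blocks apart, then $\rho(A[a,b];J_a,J_b)\le c\kappa^{-j}$.*

*(c) For every mixture of bridges across a stretch, some lane point interior to the stretch is visited with probability at least $\kappa$.*

**Proof:** Passing from $\theta'$ to $\theta$ changes probabilities at boundaries, and values of $\rho$, by a factor of at most $4^{Kj}$ over $j$ blocks. So it suffices to consider $\theta'$.

By Lemma 2(c), $\beta_k$ visits two consecutive points of its lane with probability at least $1/(2K^2)$. By the Markov property it follows its lane for $j$ blocks with probability at least $(2K^2)^{-j}$. This gives (a). With independence and Lemma 2(a), it gives (b).

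For (c), let $Y$ be an independent bridge across the stretch. All witnesses follow their lanes there with probability at least $f=(2K^2)^{-K(K+1)}$. In each block, $Y$ meets a witness except with probability $K^2c$. So with probability at least $f/2$, the witnesses follow their lanes and $Y$ meets the same witness in two of the $r+1$ blocks.

Fix the most likely witness and pair of blocks. Exchange the portions of the two paths between their first meeting in the earlier block and their last meeting in the later one. This preserves their joint law and puts $Y$ on an interior lane point. Every bridge, and hence every mixture, thus visits one of these at most $K^2$ points with probability bounded below in terms of $K$. ■

### 5.3 Typical strings

Close HMMs can still behave very differently across many blocks. We now show that a small amount of extra information limits this on strings that both are likely to produce.

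Start the HMM in state $x$, and let $\sigma_r\le\infty$ be the first time $t$ at which $[0,t]$ is $r$-mixed for the generated output. Let $\tau_{r,x}$ be the largest power of two $\tau\le H$ such that $\mathrm P(\sigma_r<\tau)\le1/2$. The array $(\tau_{r,x})$, for $r\le K$, is the *profile* of $\theta$. There are polylog many profiles.

**Definition 3** *Let $q=\lceil8\log_2H\rceil$. A string and a hidden path are* bad *if, for some $r$ and $x$, the path is in state $x$ at times $t_0<\dots<t_q$ such that either*

- *(B1) $t_q-t_0<\tau_{r,x}$ and every $[t_{i-1},t_i]$ is $r$-mixed; or*
- *(B2) $[t_0,t_q]$ is $r$-sharp and every $t_i-t_{i-1}\ge2\tau_{r,x}$.*

*A string is* typical *for $\theta$ if, given the string, the posterior probability of being bad is at most $H^{-5}$.*

**Lemma 5** *A string drawn from $P_\theta$ is typical with probability at least $1-1/H$.*

**Proof:** Fix $r$, $x$ and $t_0$, and write $\tau=\tau_{r,x}$. Run successive trials from $t_0$. Each starts at the first visit to $x$ at or after the end of the previous one.

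For (B1), end a trial as soon as its interval is $r$-mixed. If (B1) holds, then by induction and Lemma 2(a) the $i$th trial ends by time $t_i$. So the first $q$ trials each last less than $\tau$. By the strong Markov property this has probability at most $2^{-q}$.

For (B2), which requires $2\tau\le H$, let each trial last $2\tau$. If (B2) holds, the first $q$ trials lie in $[t_0,t_q]$ and so are all sharp. By the maximality of $\tau$, this too has probability at most $2^{-q}$.

The probability of being bad is thus at most $2K^2(H+1)2^{-q}\le H^{-6}$. Apply Markov's inequality. ■

Lemmas 6–8 use the setting of section 5.2 and the following assumptions.

> The HMMs $\theta$ and $\theta'$ are close and have the same profile. The string $w$ is typical for both, and the blocks of $I$ are $r$-narrow for both.

**Lemma 6** *Any family of non-overlapping segments of $I$ that are $r$-mixed for $\theta$ has $O(\log^2H)$ members.*

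**Proof:** We use the following elementary fact twice. If $j$ events each have probability at least $p$, then at least $pj/2$ of them occur with probability at least $p/2$.

Suppose there are $Q$ such segments. Take them in order, in groups of $r+2$. Each group spans a stretch that precedes its last segment. By Lemma 4(c), this stretch contains a lane point with posterior probability at least $\kappa$ under $\theta$.

Keep $\Omega(Q)$ of these points that have the same lane $k$ and the same state $x$. The interval between any two of their times is $r$-mixed for $\theta$. Write $\tau=\tau_{r,x}$.

Any $\tau$ consecutive times include only $O(q)$ of the retained times. Otherwise (B1) would have posterior probability at least $\kappa/2$ under $\theta$. So we can select $\Omega(Q/q)$ retained times that are at least $2\tau$ apart.

Under $\theta'$, the witness $\beta_k$ is in state $x$ at each of these times with probability at least $1/K$. Its endpoints have posterior probability at least $K^{-2}H^{-4}$. If at least $2K(q+1)$ times were selected, (B2) would have posterior probability at least $K^{-3}H^{-4}/2$ under $\theta'$. This exceeds $H^{-5}$. Hence $Q=O(q^2)$. ■

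### 5.4 Switching between lanes

For boundaries $a<b$, let $W_k[a,b]$ be the matrix of total weights of paths that avoid all lanes other than $k$ strictly between $a$ and $b$.

A path across $I$ *switches* when it visits, at an interior boundary, a lane different from the last one visited. We regard it as starting in lane 1. Decomposing paths at their switches gives, for $I=[a,b]$,
$$A[a,b](x,y)=\sum\ \prod_{i=0}^{j}W_{k_i}[t_i,t_{i+1}](x_i,x_{i+1}).\tag{2}$$
The sum is over $j\ge0$, boundaries $a=t_0<\dots<t_{j+1}=b$, and lanes with $k_0=1$ and $k_i\ne k_{i-1}$. The states are $x_0=x$, $x_{j+1}=y$, and $x_i=J_{t_i}(k_i)$ otherwise.

**Lemma 7** *Under $\theta$:*

*(a) $W_k[a,b]\ge e^{-\mathrm{polylog}}A[a,b]$ entrywise, for all $k$ and all boundaries $a<b$ of $I$.*

*(b) For some polylog bound $j_0$, the terms of Eq. 2 with $j\le j_0$ contribute at least a fraction $1-\delta$ of the sum. These terms are within a factor $e^{\mathrm{polylog}}$ of one another.*

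**Proof:** By Lemma 6, greedy cutting divides $I$ into $O(\log^2H)$ parts, each a single block or $r$-sharp for $\theta$. Consider a sharp part, with witnesses $\gamma_1,\dots,\gamma_r$ under $\theta$.

*The witnesses follow the lanes.* Say that a witness *holds* a point if it visits it with probability bounded below in terms of $K$. By Lemma 2(c), a witness that holds points at two different boundaries visits both with such a probability. If they lie in one lane and are $O(1)$ blocks apart, Lemma 4(a) shows that it also holds the lane points between them. We iterate these implications only a bounded number of times.

By Lemma 4(c), each witness holds a lane point inside each stretch. Take $r^2+1$ consecutive stretches, and record one such lane for each witness and stretch. A junction between two stretches is *covered* for a witness if some lane is recorded for it on both sides. At an uncovered junction the lane just recorded never recurs. So each witness has at most $r-1$ uncovered junctions.

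Some junction $t$ is therefore covered for all witnesses. There each $\gamma_l$ holds a point $J_t(\pi_t(l))$, and $\pi_t$ is a permutation by Lemma 2(b). Repeating this along the part gives such junctions at gaps of $O(1)$ blocks.

Let $t<t'$ be successive ones. By independence and Lemma 2(a),
$$\rho(A[t,t'];J_t\circ\pi_t,\,J_{t'}\circ\pi_{t'})=O(c).$$
By Lemma 4(b), $\rho(A[t,t'];J_t,J_{t'})=O(c)$ as well. Both values are less than one. Each therefore says that a particular matching of $J_t$ to $J_{t'}$ outweighs every other matching. So $\pi_t=\pi_{t'}$.

Call the interval between the first and last such junctions the *core*. It omits $O(1)$ blocks of the part. After renumbering, $\gamma_k$ visits each point of lane $k$ in the core with probability at least some $\kappa'=\kappa'(K)$.

Now $\gamma_k$ visits lane $k'\ne k$ in the core with probability at most $c/\kappa'$. Indeed, at its first such visit it meets $\gamma_{k'}$ with probability at least $\kappa'$. Hence
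$$\mathrm P(\gamma_k\text{ visits another lane in the core})\le Kc/\kappa'\le\kappa'/2.\tag{3}$$

*Part (a).* If $[a,b]$ lies in a core, Eq. 3 shows that some entry of $W_k[a,b]$ is at least half the corresponding entry of $A[a,b]$. So $W_k[a,b]\ge A[a,b]/(2H^4)$. On a single block the two matrices are equal. Every segment is a union of $O(\log^2H)$ intervals of these two kinds. Forcing a path through lane $k$ at each cut loses at most a factor $KH^4$.

*Part (b).* By Eq. 3, whenever $\gamma_k$ is in its lane, it later visits another lane in the core with conditional probability at most $1/2$. So it switches away from lane $k$ at least $j$ times in the core with probability at most $2^{-j}$.

Take any bridge across $I$, and condition on its first and last visits to lane $k$ in this core. Between them it has the law of $\gamma_k$ conditioned on those two points. By Lemma 2(c) that event has probability $\Omega(1)$. So the bridge switches away from lane $k$ more than $j$ times in the core with probability $O(2^{-j})$.

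Take $j$ to be a large multiple of $\log H$, and sum over lanes and cores. Only $O(\log^2H)$ boundaries lie outside the cores, so $j_0=O(\log^3H)$ suffices. By (a), each retained term is at least $e^{-\mathrm{polylog}}$ times the whole sum. ■

**Lemma 8** *There is a polylog number $m$ with the following property under $\theta'$. Two independent bridges across $m$ blocks, conditioned to avoid all lanes but $k$ at interior boundaries, meet at an interior boundary with probability at least $1-\delta$.*

**Proof:** Consider an unconditioned bridge across two consecutive stretches. Applying Lemma 4(c) twice gives a lane point in each, visited jointly with probability at least $\kappa^2$. If both are in lane $k$, then by Lemma 4(a) the bridge is in lane $k$ at the junction with probability $\Omega(1)$.

So with probability $\Omega(1)$, two independent bridges either meet at the junction or one of them visits another lane. Across $m$ blocks, the probability that neither ever happens is $e^{-\Omega(m)}$. The conditioning event has probability at least $e^{-\mathrm{polylog}}$, by Lemma 7(a) with $\theta=\theta'$. A sufficiently large polylog $m$ now works. ■

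### 5.5 Piecewise polynomial approximation

We use the logarithms of the entries of the $A_z$ as coordinates on parameter space, and *polynomial* refers to these coordinates. A partition of the space is *simple* if it has polylog many cells, determined by the signs of polylog many polynomials of polylog degree. Refining each cell by a simple partition of its own gives another simple partition.

**Lemma 9** *Let $\mathcal E$ be any set of parameters. The families below are finite but may be arbitrarily large. Their polynomials have polylog degree.*

*(a) Suppose that a family of polynomials is bounded by polylog on $\mathcal E$, and let $\eta\ge1/\mathrm{polylog}$. There is a simple partition such that each of them varies by at most $\eta$ on each cell that meets $\mathcal E$.*

*(b) Consider a family of finite sums $\sum_\alpha e^{f_\alpha}$. Suppose that the polynomials $f_\alpha$ in any one sum differ by at most polylog on $\mathcal E$. There is a simple partition such that, throughout each cell that meets $\mathcal E$, the logarithm of each sum is within $\delta$ of a polynomial of polylog degree.*

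**Proof:** (a) The number of variables is constant, so the family spans a space of polylog dimension $s$. Choose a basis $f_1,\dots,f_s$ of maximal volume from the family. By Cramer's rule every member is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Cut along the level sets of each $f_i$ at spacing $\eta/s$, covering its range on $\mathcal E$. This uses polylog many polynomials, and the sign pattern bound gives polylog many cells.

(b) Apply (a), with $\eta=1/10$, to all differences of exponents within a sum. On a cell, each sum then has the form $e^f\sum_\alpha p_\alpha e^{g_\alpha}$. Here $f$ and the $g_\alpha$ are polynomials, $|g_\alpha|\le1/10$, and $(p_\alpha)$ is a constant probability vector. Truncate the Taylor series of $e^u$ and $\log(1+u)$ at order $O(\log(1/\delta))$. ■

**Proof of Proposition 2:** Fix $w$ and a profile. Let $\mathcal E$ be the set of smooth HMMs with that profile for which $w$ is typical. We refine a simple partition a bounded number of times, discarding cells that miss $\mathcal E$.

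On a cell, a *surrogate with error $\eta$* for $[a,b]$ is a matrix $\hat A$ whose entries are exponentials of polynomials of polylog degree, such that

- $\hat A\le A[a,b]$ on the whole cell, and
- $\hat A\ge e^{-\eta}A[a,b]$ on the part of the cell in $\mathcal E$.

We establish the following for $r=K,\dots,1$. On each cell, $[0,\ell]$ is divided into blocks that have surrogates with error $\eta_r=H^{2(K-r)}\delta$. Every block except possibly the last is $r$-narrow for all members of $\mathcal E$ in the cell. For $r=0$ we will obtain a single block, with error $\eta_0=H^{-3}$.

For $r=K$, take single letters. The step from $r$ to $r-1$ has four parts.

*Making the HMMs close.* Apply Lemma 9(a) to the differences between the logarithms of the entries of each surrogate. Use tolerance $1/(4m)$, with $m$ from Lemma 8. Any two members of $\mathcal E$ in a cell are now close. Moreover, throughout the cell, each surrogate is within a factor $e^{1/m}$ of a scalar multiple of the block matrix of any such member.

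*Choosing segments.* Set the last block aside. From left to right, take the longest segment, possibly empty, that is $r$-sharp for at least one member of $\mathcal E$ in the cell. Then take one more block, and repeat. Each such segment together with its extra block is $r$-mixed for all members. A final sharp segment may be left over.

*Surrogates for sharp segments.* Let $I$ be one of the nonempty segments, sharp for the member $\theta'$, and use the lanes of $\theta'$. Lemma 7 applies to every member $\theta$ in the cell. Define $\hat W_k$ like $W_k$, using the block surrogates.

Passing to surrogates changes the failure probability in Lemma 8 by at most a constant factor, anywhere in the cell. Exchanging tails then shows that, across $m$ blocks,
$$\hat W_k(x,y')\,\hat W_k(x',y)\ge(1-O(\delta))\,\hat W_k(x,y)\,\hat W_k(x',y')$$
for all states. So the rows of this matrix are proportional up to factors $1\pm O(\delta)$.

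Let $b'$ be the boundary before $b$, and $t$ the boundary $m$ blocks before $b'$. For $a<t$, each row of $\hat W_k[a,b']$ is a nonnegative combination of rows of $\hat W_k[t,b']$. Hence
$$\log\hat W_k[a,b](x,y)=\log\hat W_k[a,b'](x,1)+\log\frac{\hat W_k[t,b](1,y)}{\hat W_k[t,b'](1,1)}+O(\delta).$$

Iterating expresses every log entry of every $\hat W_k[a,b]$ through log entries that span at most $m+1$ blocks. The error is $O(\delta)$ per block. Each short entry is a sum over paths whose log weights differ by $O(m\log H)$ on $\mathcal E$. One application of Lemma 9(b) therefore approximates all the log entries by polynomials, throughout each new cell.

Substitute these polynomials into the terms of Eq. 2 with $j\le j_0$. By Lemma 7(b), Lemma 9(b) applies again. Throughout each new cell, we obtain the logarithm of this truncated sum, formed from the $\hat W_k$, to within $O(H\delta)$.

The truncated sum is at most the true entry everywhere in the cell. On $\mathcal E$ it is at least $(1-\delta)e^{-H\eta_r}$ times the true entry. Scaling down by $e^{-O(H\delta)}$ gives a surrogate for $I$ with error $O(H\eta_r)$. Both refinements are made for all segments at once.

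*New blocks.* Group the mixed intervals $C_1$ at a time. By Lemma 3 each group is $(r-1)$-narrow. Everything left over, including the old last block, forms the new last block. Each new block is a union of $O(1)$ intervals with surrogates, so Lemma 9(b) gives it a surrogate with error $O(H\eta_r)\le\eta_{r-1}$. When $r=1$ every segment is sharp, and only one block remains. This completes the induction.

A final use of Lemma 9(b), for $\nu\hat A\mathbf 1$, gives a polynomial $g$ on each cell. It satisfies $e^g\le P_\theta(w)$ throughout the cell and $e^g\ge(1-1/H)P_\theta(w)$ on $\mathcal E$.

Define $\tilde P_\theta(w)=e^{g(\theta)}$, using the partition for $w$ and the profile of $\theta$. Set it to zero on discarded cells. If $w$ is typical for $\theta$, the cell of $\theta$ is never discarded. Lemma 5 thus gives total mass at least $1-2/H$.

Finally, take $v$ strings. For each pair of profiles, their membership in $\{w:\tilde P_\theta(w)>\tilde P_{\theta'}(w)\}$ is determined by the signs of $v\cdot\mathrm{polylog}$ polynomials of polylog degree in $(\theta,\theta')$. There are polylog many pairs of profiles. If the strings are shattered, then $2^v\le(v\log H)^{O(1)}$, so $v=O(\log\log H)$. ■

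**Theorem 2** *For every right-linear grammar $G$ there is a constant $C_G$ such that, for all $L\ge16$ and $n\ge1$,*
$$\mathcal R(G,L,n)\le C_G\sqrt{\frac{\log\log(nL)}{n}}.$$

**Proof:** Split the rules so that each emits one letter, and add an absorbing state that emits an end marker. This gives an HMM whose states and alphabet depend only on $G$. Its first $\ell=\lceil nL\rceil$ symbols determine the sentence, except with probability at most $1/n$.

Let $H$ be a large constant multiple of $n\ell$. Mix each step, and the initial state, with the uniform distribution at weight $K|\Sigma|/H$. The HMM becomes smooth, and its distribution on $\Sigma^\ell$ changes by at most $1/n$.

Give the missing mass of each $\tilde P_\theta$ to a sink element, which raises the VC dimension by at most one. The true distribution on $\Sigma^\ell$ is within $O(1/n)$ of the resulting family. Apply Proposition 2 and Eq. 1, and decode the estimate as a distribution over sentences. ■

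The same proof applies to HMMs observed for a fixed number $L$ of steps. An unknown initial distribution costs one extra state. For $n\le L$, Theorems 1 and 2 agree in their dependence on both $n$ and $L$.

## 6 Dirichlet priors

We now compare these rates with those of the Bayesian model of Johnson et al. (2007). For general grammars, a standard mixture argument (cf. Yang and Barron, 1999) comes close to Theorem 1.

**Proposition 3** *Use the uniform prior and the sink-element approach, in which missing mass goes to an extra outcome. Suppose the true PCFG is tight with expected length at most $L$. The average of the predictive distributions after $0,\dots,n-1$ strings has expected total variation error at most $\sqrt{d\log(2nL+1)/(2n)}$.*

**Proof:** By the Dirichlet integral, a corpus of trees with at most $s$ rule uses has marginal probability at least $(s+1)^{-d}$ times its probability under any $\Theta$. Sum over parses, with $s=2\sum_i|w_i|$. By Jensen's inequality, the KL divergence from the true law of the corpus to its marginal is at most $d\log(2nL+1)$. Now use the chain rule, convexity and Pinsker's inequality. ■

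For right-linear grammars, Dirichlet posteriors need not attain the rate of Theorem 2. Consider
$$S\to aS\mid aB,\qquad B\to aB\mid a,$$
with $p=\theta_{S\to aB}$ and $q=\theta_{B\to a}$. This grammar is tight whenever $p,q>0$. The three approaches of Cohen and Johnson (2013) therefore give the same posterior.

**Proposition 4** *Fix a product of Dirichlet priors on this grammar, and let $\alpha'$ be the hyperparameter of $B\to a$. Let the true parameters be $p=q=1/L$. There is an absolute $\varepsilon_0>0$ such that, for large $L$, the expected posterior mass within total variation distance $\varepsilon_0$ of the truth is $O(16^nL^{-\alpha'})$. The implied constant depends on the prior.*

**Proof:** The length $\ell$ is the sum of two geometric variables with parameters $p$ and $q$. Let $\eta=1/300$ and $\varepsilon_0=\eta^2$. The truth satisfies $\mathrm P(\ell\le\eta L)\le\eta^2$ and $\mathrm P(\ell\le4L)\ge1/2$.

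Any grammar within $\varepsilon_0$ of the truth has $\mathrm P(\ell\le4L)\ge1/4$, and so $p,q\ge1/(16L)$. Suppose one of them were at least $4/(\eta L)$. For large $L$ we would then have
$$\mathrm P(\ell\le\eta L)\ge\tfrac12\cdot\tfrac{\eta}{64}>2\eta^2,$$
a contradiction. So both are $O(1/L)$. These grammars thus have prior mass $O(L^{-\alpha-\alpha'})$, where $\alpha$ is the hyperparameter of $S\to aB$.

The grammars with $1/(4L)\le p\le1/(2L)$ and $q\ge1/2$ have prior mass $\Omega(L^{-\alpha})$. Each gives the length $\ell\ge2$ probability at least $(1-1/(2L))^{\ell-2}/(8L)$. The true probability is $(\ell-1)L^{-2}(1-1/L)^{\ell-2}$, which is at most 16 times as large.

Divide the numerator and denominator of Bayes' rule by the true likelihood. The denominator is always $\Omega(16^{-n}L^{-\alpha})$. The numerator has expectation $O(L^{-\alpha-\alpha'})$. ■

The posterior therefore needs $\Omega(\log L)$ sentences to concentrate near the truth, while $O(\log\log L)$ suffice by Theorem 2.

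## 7 Conclusion

We determined how the worst-case cost of estimating a PCFG grows with its expected sentence length $L$. The cost is bounded with parse trees. From strings it is doubly logarithmic for right-linear grammars and logarithmic for context-free grammars. Being tight almost everywhere does not remove this cost, and Dirichlet priors can increase it exponentially.

These results count sentences and place no limit on computation. Our constant $C_G$ is large, and we have not determined its best dependence on the grammar. It also remains open whether some prior with a practical sampler attains the doubly logarithmic rate.
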